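# From Detection to Oscillation: How Selective Must a Filter Be in Iterative Training on Contaminated Sources?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A next-token model retrained on a mixture of real data and its own output is consistent if the real fraction stays above some $\alpha>0$ and the sample sizes grow. We ask when this survives filtering each corpus with a real-versus-synthetic classifier. The answer depends on the ratio of the classifier's true positive rate to its false positive rate. The critical ratio is exactly $2$ when $\alpha\ge 1/2$, and it equals $\log(2/\alpha)-1+o(1)$ as $\alpha\to0$. For likelihood ratio tests we find the critical threshold for every $\alpha$ at the population level, and show that the only alternative to consistency is a periodic cycle. The oracle test with the smallest total error always fails. For every target distribution and every diverging sequence of sample sizes, its long-run average total variation error is almost surely at least $1/3$, and this constant is optimal.

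## 1 Introduction

Generative models increasingly learn from text written by their predecessors. Without new real data, this loop leads to model collapse (Shumailov et al., 2024). With new real data, it can recover. Bakshi & Chakraborty (2026) show that a next-token model converges to the truth if the real fraction is bounded below and the sample sizes grow, even when training ignores the contamination.

The same authors consider removing synthetic samples with a classifier, including an oracle likelihood ratio test against the latest model. They assume that, given the source of a sample, the classifier's decision is independent of its content. Filtering then changes only the mixture weight and the sample size, and any classifier better than chance raises the real fraction.

A classifier that sees only content behaves differently. When it deletes what the current model overproduces, it also deletes the real occurrences of that content. The next model underproduces this content and overproduces something else, which the next classifier deletes. We ask: *which error rates guarantee that this feedback dies out?* Our contributions are as follows.

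- We locate the critical ratio of true to false positive rates, for arbitrary adaptive classifiers and finite samples. It is $2$ for $\alpha\ge1/2$ and $\log(2/\alpha)-1+o(1)$ for small $\alpha$.
- For likelihood ratio tests, we show that every population trajectory converges to the truth or to a cycle, and we find the exact threshold above which cycles disappear.
- For the test with the smallest total error, we prove a sharp lower bound of $1/3$ on the average error and determine all possible periods.

Section 2 gives the framework and reviews earlier work. Section 3 treats general classifiers, and Section 4 treats the oracle. Proofs are in the appendices.

## 2 Theoretical Setup

Let $P^*=\mathrm{Cat}(\theta^*)$ be the true distribution on $K\ge2$ tokens, with all probabilities positive. A token may also stand for a whole document of bounded length. Write $\langle f\rangle=\sum_k\theta^*(k)f(k)$ and $\|f\|=\langle f^2\rangle^{1/2}$. We represent a model $\theta$ by its likelihood ratio $r=\theta/\theta^*$, an element of the compact set $\mathcal S=\{r\ge0:\langle r\rangle=1\}$.

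**Mixture modeling:** The first estimate $\hat\theta_0$ is the empirical distribution of $n_0$ real samples. Given $\hat P_t=\mathrm{Cat}(\hat\theta_t)$, the next corpus consists of $n_{t+1}$ independent samples from $\alpha_{t+1}P^*+(1-\alpha_{t+1})\hat P_t$. We put $r_t=\hat\theta_t/\theta^*$ and $R_t=\mathbb E\|\hat\theta_t-\theta^*\|_2^2$.

**Filtering:** Before that corpus is drawn, a classifier $\phi_t:[K]\to[0,1]$ is chosen. It may depend on $\theta^*$ and on the entire past. Each occurrence of token $k$ is retained independently with probability $\phi_t(k)$, and $\hat\theta_{t+1}$ is the empirical distribution of the retained samples. The corpus is redrawn if none are retained. The false and true positive rates are
$$m_t=\langle1-\phi_t\rangle,\qquad a_t=\langle(1-\phi_t)r_t\rangle .$$
In the notation of Bakshi & Chakraborty, $m_t=e_{1t}$ and $a_t=1-e_{2t}$. With real fraction $\alpha$ and $\beta=1-\alpha$, a retained sample has likelihood ratio
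$$T_{\alpha,\phi}(r)=\frac{\phi\,(\alpha+\beta r)}{Z},\qquad Z=1-\alpha m-\beta a. \tag{1}$$
The *population level* is the recursion $r_{t+1}=T_{\alpha,\phi_t}(r_t)$, without sampling error.

A classifier is **$c$-selective** if $a_t\ge c\,m_t$. Examples are the likelihood ratio test $\phi_t=\mathbf 1\{r_t\le c\}$ and the trivial filter $\phi_t\equiv1$. We call $c>1$ **safe at $\alpha$** if $R_t\to0$ for all $K$ and $\theta^*$, all weights $\alpha_t\ge\alpha$, all sample sizes $n_t\to\infty$, and all $c$-selective classifiers. Let $c_{\rm crit}(\alpha)$ be the infimum of the safe values.

**Related Work:** Stability and consistency of unfiltered training on mixtures are studied by Bertrand et al. (2024), Wang et al. (2026) and Turgeman & Tirer (2026). The closest result to ours is the filtered risk recurrence of Bakshi & Chakraborty (2026, Appendix D). Their independence assumption suits classifiers with side information, such as provenance records. For a classifier that sees only the token, it forces $\phi_t$ to be constant, so that $a_t=m_t$.

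Feng et al. (2024), Ferbach et al. (2024) and Yi et al. (2025) analyze the selection of synthetic data by a verifier or a reward. Qiao et al. (2026) show that selection toward a biased reference causes collapse. In our setting the reference can be exactly correct, and failure comes from refitting the filter to each generation. Drayson et al. (2025) find empirically that resampling with detector probabilities prevents collapse.

With a fixed filter, (1) is equivalent to the selection and mutation model of Kingman (1978). The merging argument behind our cycles is analogous to absorption in the pulse-coupled oscillators of Mirollo & Strogatz (1990). To our knowledge, the thresholds and the $1/3$ bound below are new.

## 3 Iterative Training with Selective Classifiers

Fix $\alpha\in(0,1)$ and put
$$M=1/\alpha,\qquad C=1+(M-1)c,\qquad u=1+(M-1)r,\qquad\lambda=\beta/Z .$$
Then $\langle u\rangle=M$. The step (1) and the $u$-mass $J$ that it deletes are given by
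$$u'=1+\lambda\phi u,\qquad J:=\langle(1-\phi)u\rangle=g(\lambda),\qquad g(x):=M-\frac{M-1}{x}. \tag{2}$$
Since $J=m+(M-1)a$, a classifier is $c$-selective exactly when $J\ge Cm$.

**Balanced cycles:** Write $[j]_x=1+x+\dots+x^{j-1}$ and $\mu_N(x)=\frac1N\sum_{j=1}^N[j]_x$. For $N\ge2$, let $w_N>0$ be the unique solution of $\mu_N(w_N)=M$, and put $W_N=[N]_{w_N}$.

Take $N$ equally likely tokens with $u$-values $[1]_{w_N},\dots,[N]_{w_N}$. By (2), deleting the last token reproduces these values in rotated order, with $\lambda=w_N$. The deleted token has likelihood ratio $\rho_N=(W_N-1)/(M-1)$. Define
$$c_*(\alpha)=\max_{N\ge2}\rho_N .$$
For example, $\rho_2=2$ and $\rho_3=3\sqrt{3M-2}\,/\,(1+\sqrt{3M-2})$.

For the upper bound, let $\bar c(\alpha)$ be the infimum of those $c>2$ for which
$$\Delta(d):=\log(1+d)-\frac{(1+Md)\log(1+Cd)}{C(1+d)}>0\quad\text{for all }d>0. \tag{3}$$
Increasing $c$ preserves this condition.

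**Theorem 3.1.** *For every $\alpha\in(0,1)$, we have $c_*(\alpha)\le c_{\rm crit}(\alpha)\le\bar c(\alpha)<\infty$. Moreover:*

1. *$c_{\rm crit}(\alpha)=c_*(\alpha)=2$ for $\alpha\ge1/2$, and $c_{\rm crit}(\alpha)>2$ for $\alpha<1/2$.*
2. *As $\alpha\to0$, each of $c_*$, $c_{\rm crit}$ and $\bar c$ equals $\log(2/\alpha)-1+o(1)$.*
3. *Suppose $c>\bar c(\alpha)$, or $c>2$ and $\alpha\ge1/2$. There are $B<\infty$ and $\gamma<1$, depending only on $\theta^*,\alpha,c$, such that all weights $\alpha_t\ge\alpha$ and all $c$-selective classifiers give*
$$R_t\le B\sum_{s=0}^t\frac{\gamma^{t-s}}{n_s}.$$

Part 3 has the same form as the risk bound without filtering. Part 2 shows that no fixed ratio is safe at all contamination levels: the scarcer the real data, the more selective the filter must be.

**Remark 3.2.** For fixed $\alpha<1/2$, we do not close the gap between $c_*$ and $\bar c$. It is a matter of integrality. The equation $\Delta(d)=0$ is the cycle relation $C=[N]_{1+d}=Ng(1+d)$ with $N$ allowed to be real. Numerically, $(c_*,\bar c)\approx(2.29,2.30)$ at $\alpha=1/4$, and both are about $2.81$ at $\alpha=1/10$.

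Below $c_*$, failure can be almost certain when the vocabulary is large compared with the first sample.

**Proposition 3.3.** *Let $1<c<\rho_N$ and $\alpha_t=\alpha$. For any $n_0$ and $\epsilon>0$, there are a uniform target $P^*$, $c$-selective classifiers and a constant $B$ with the following property. If $n_t\ge B\log(t+1)$ for $t\ge1$, then with probability at least $1-\epsilon$,*
$$\mathsf{TV}(\hat P_t,P^*)\ge1/N\quad\text{for all }t.$$

**Remark 3.4.** These results describe what error rates alone can certify. A particular classifier may do much better. For example, $\phi=\alpha/(\alpha+\beta r)$ returns $P^*$ in one population step. This is rejection sampling, as in Azadi et al. (2019).

## 4 Iterative Training with the Oracle Classifier

We now take $\alpha_t=\alpha\in(0,1)$ and the Neyman–Pearson test $\phi_t=\mathbf 1\{r_t\le c\}$, with $c\ge1$. Here the balanced cycles give the exact answer for every $\alpha$.

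**Theorem 4.1.** *At the population level, every trajectory converges either to $P^*$ or to a periodic orbit in which the vocabulary is split into $N\ge2$ blocks that are deleted in turn.*

1. *If $c>c_*(\alpha)$, every trajectory converges to $P^*$, for every $K$ and $\theta^*$.*
2. *If $1\le c<c_*(\alpha)$, some balanced cycle is a trajectory.*

**Remark 4.2.** The classifier that makes the fewest mistakes on the mixed corpus has threshold $c=\alpha/(1-\alpha)$. By Theorem 3.1, it preserves consistency when $\alpha>2/3$. By Theorem 4.1, it admits cycles when $1/2\le\alpha<2/3$.

### 4.1 The Test with the Smallest Total Error

For $c>1$, a model close enough to the truth triggers no deletions. This protection vanishes at $c=1$, the test that attains the bound $e_{1t}+e_{2t}=1-\mathsf{TV}(\hat P_t,P^*)$.

**Theorem 4.3.** *Let $\phi_t=\mathbf 1\{r_t\le1\}$. For every $K\ge2$, $\theta^*$, $\alpha\in(0,1)$ and $n_t\to\infty$, almost surely*
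$$\liminf_{L\to\infty}\frac1L\sum_{t=1}^L\mathsf{TV}(\hat P_t,P^*)\ge\frac13 .$$
*The constant $1/3$ cannot be increased.*

This holds however accurate the first model is and however slight the contamination. Without the filter, the same process is consistent.

**Proposition 4.4 (Possible periods).** *Let $c=1$. Every population trajectory with $\hat P_0\ne P^*$ converges to a cycle. Period $2$ is possible for every $\alpha$. A period $N\ge3$ occurs for some target and initial model if and only if*
$$\alpha\le1/[N-1]_{\zeta_N},$$
*where $\zeta_N$ is the positive root of $x^{N-1}=\sum_{j=1}^{N-2}jx^j$.*

The cutoffs for periods $3$ and $4$ are $1/2$ and $1/(5+3\sqrt2)$. For $\alpha>1/2$, the model therefore ends up alternating between $P^*(\cdot\mid A)$ and $P^*(\cdot\mid A^c)$ for some set $A$. Its average total variation error is then exactly $1/2$.

## 5 Conclusion & Future Directions

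Being better than chance does not make a classifier safe inside a training loop. For a guarantee, its true positive rate must exceed its false positive rate by a factor of at least two, and this factor grows logarithmically as real data become scarce. The test with the smallest total error never gives consistency.

We conjecture that $c_{\rm crit}=c_*$ for all $\alpha$, and we have not treated the critical value itself. It would also be useful to find the thresholds when data accumulate, or when the model smooths across tokens.

## A Proofs & Additional Results in Section 3

### A.1 Preliminaries

Write $\chi(r)=\|r-1\|$, so that $\|\theta-\theta^*\|_2\le\chi(r)$. Let $\xi_t=\|r_t-T_{\alpha_t,\phi_{t-1}}(r_{t-1})\|$ for $t\ge1$, and $\xi_0=\chi(r_0)$. The retention probability always has a lower bound $z_0>0$. It is at least $\alpha(1-1/c)$ for $c$-selective classifiers, and at least $\alpha\min_k\theta^*(k)$ for the tests of Section 4.

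**Lemma A.1.** *Conditionally on the past, $\mathbb E\xi_t^2\le B/n_t$ and $\mathbb P(\xi_t>\delta)\le2Ke^{-bn_t}$, where $B=B(\theta^*,z_0)$ and $b=b(\theta^*,z_0,\delta)>0$.*

*Proof.* Given the retained size $\tilde n\ge1$, the mean squared Euclidean error of the empirical distribution is at most $1/\tilde n$. For a binomial $\tilde n$,
$$\mathbb E[1/\tilde n\mid\tilde n\ge1]\le2\,\mathbb E[1/(\tilde n+1)]\le2/(n_tz_0).$$
For the tail bound, apply Hoeffding's inequality to the $K$ retained counts. When they are all close to their means, the retained sample is nonempty, so redrawing only increases the probability of that event. ∎

For a closed set $\mathcal G\subset\mathcal S^2$, a *path* is a sequence whose consecutive pairs lie in $\mathcal G$. In a *$\delta$-path*, they lie within distance $\delta$ of $\mathcal G$.

**Lemma A.2.** *For all $L$ and $\epsilon>0$, there is $\delta>0$ such that every $\delta$-path with $L$ steps is uniformly within $\epsilon$ of a path.*

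*Proof.* Otherwise take counterexamples with $\delta\to0$. A subsequence converges, and its limit is a path. ∎

**Lemma A.3.** *Delete $N\ge2$ blocks that partition the vocabulary in a fixed cyclic order, and consider ratios that are constant on blocks. There is a unique orbit of period $N$, and all trajectories converge to it uniformly. For each $\epsilon>0$, sufficiently small initial and per-step errors keep a trajectory within $\epsilon$ of it forever. The orbit is continuous in $M$, and the product $\Lambda$ of the $\lambda_t$ over a period is strictly increasing in $M$.*

*Proof.* We have $r_{t+1}=\lambda_tQ_tr_t$ for the linear map $Q_tr=\phi_t\,(r+\langle r\rangle/(M-1))$. In the product of these maps over a period, the row of the last deleted block is zero. Every other entry is a nonzero polynomial in $1/(M-1)$ with nonnegative coefficients and no constant term.

The Perron–Frobenius theorem on the other $N-1$ coordinates gives uniqueness, uniform convergence and continuity. The Perron root is $1/\Lambda$, and it strictly decreases in $M$. For stability, choose a number of periods that maps every state very close to the orbit, and use continuity over each successive stretch of that length. ∎

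### A.2 One-step inequalities

Let $\mathcal G$ consist of all pairs $(r,r')$ with $r'=T_{\alpha',\phi}(r)$, where $\alpha'\in[\alpha,1]$ and $\phi$ is $c$-selective at $r$. This set is closed. The quantities $Z,\lambda,u,J$ are always computed with the lower bound $\alpha$. We abbreviate $\chi=\chi(r)$ and $\chi'=\chi(r')$.

**Lemma A.4.** *For $(r,r')\in\mathcal G$ and every concave $f$ on $[0,\infty)$,*
$$\langle f(r')\rangle\ge mf(0)+\big\langle\phi\,f\big((\alpha+\beta r)/Z\big)\big\rangle . \tag{4}$$
*Consequently,*
$$\chi'\le\max\{1/(c-1),\lambda\}\,\chi . \tag{5}$$

*Proof.* Write $r'=\phi h'$, where $h'$ is proportional to $\alpha'+(1-\alpha')r$, and put $h=(\alpha+\beta r)/Z$. Concavity gives $f(r')\ge(1-\phi)f(0)+\phi f(h')$.

Under the probability measure $\phi\theta^*/(1-m)$, the functions $h$ and $h'$ have the same mean. Both are affine in $r$, and the slope of $h'$ lies between zero and that of $h$. Hence $h'$ is a convex combination of $h$ and its mean, and Jensen's inequality gives (4).

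Let $V=\langle\phi(r-\bar r)^2\rangle$, where $\bar r=(1-a)/(1-m)$. Taking $f(x)=-x^2$ gives
$$\chi'^2\le\frac m{1-m}+\lambda^2V .$$
Decomposing the variance of $r$ according to deletion or retention gives
$$\chi^2\ge\frac{(a-m)^2}{m(1-m)}+V\ge(c-1)^2\frac m{1-m}+V,$$
where the first term is read as zero if $m=0$. This proves (5). ∎

Since $\lambda$ can exceed one, we need another potential. The function $\ell(d)=\log(1+Cd)/(Cd)$ is decreasing, with values in $(0,1]$. For $0\le p<1$, define
$$I(p,r)=\big\langle\log(1+p(M-1)r)\big\rangle-(M-1)\int_0^p\ell\Big(\frac x{1-x}\Big)dx .$$
The parameter $p$ will be propagated backward in time.

**Lemma A.5.** *Let $(r,r')\in\mathcal G$ and $p'\in(0,1)$. Put $d=\lambda p'$ and $p=d/(1+d)$. Then*
$$I(p',r')\ge I(p,r)+\Delta(d). \tag{6}$$

*Proof.* By (4),
$$\langle\log(1+p'(M-1)r')\rangle\ge\langle\log(1+du)\rangle-\langle(1-\phi)\log(1+du)\rangle .$$
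In the first term, $1+du=(1+d)(1+p(M-1)r)$. By Jensen's inequality, the subtracted term is at most $m\log(1+dJ/m)$. For fixed $J$, this expression increases in $m$. Since $m\le J/C$, it is at most
$$Jd\,\ell(d)=(Md-(M-1)p')\,\ell(d).$$
Monotonicity of $\ell$ also gives $\int_p^{p'}\ell(x/(1-x))\,dx\le(p'-p)\ell(d)$. Combining these bounds, the terms in $p'$ cancel:
$$I(p',r')-I(p,r)\ge\log(1+d)-(Md-(M-1)p)\,\ell(d)=\Delta(d).\qquad∎$$

**Proposition A.6.** *Under either hypothesis of Theorem 3.1(3), every path $(r_t)_{t\le0}$ has $r_0\equiv1$.*

*Proof.* *Case 1: $c>\bar c(\alpha)$.* We first show that $I(p,r_t)\ge0$ for all $p$ and $t$. Suppose that $I(p_s,r_s)=-\epsilon<0$ for some $s$ and $p_s$. For $t<s$, define $d_t=\lambda_tp_{t+1}$ and $p_t=d_t/(1+d_t)$. By (3) and (6), $I(p_t,r_t)\le-\epsilon$ for all $t\le s$.

Since $I(p,r)\ge-(M-1)p$, we have $p_t\ge\epsilon/(M-1)$. Also $\beta\le\lambda_t\le\beta/z_0$. The $d_t$ therefore stay in a compact subset of $(0,\infty)$, on which $\Delta$ has a positive minimum. Then (6) forces $I(p_t,r_t)\to-\infty$ as $t\to-\infty$, contradicting $I\ge-(M-1)$.

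Put $G=\frac{C}{2(M-1)}-1$ and $\eta=\frac{c-2}{M-1}$, both positive. Taylor expansion at zero gives
$$I(p,r)=\tfrac12(M-1)^2(G-\chi^2)\,p^2+O(p^3),\qquad\Delta(d)=\tfrac12(M-1)^2\eta\,d^2+O(d^3).$$
Thus $\chi^2\le G$ along the path. Letting $p'\to0$ in (6) gives, at each step,
$$G-\chi'^2\ge\lambda^2(G-\chi^2+\eta).$$

Let $\gamma^2=1-\frac{\eta}{2(G+\eta)}$. If $\lambda\ge\gamma$, this inequality yields $\chi'^2\le\chi^2-\eta/2\le\gamma^2\chi^2$. If $\lambda<\gamma$, we use (5). Every step therefore contracts $\chi$ by the factor $\max\{\gamma,1/(c-1)\}<1$. Since $\chi$ is bounded, $\chi(r_0)=0$.

*Case 2: $c>2$ and $\alpha\ge1/2$.* Lowering $\alpha$ enlarges $\mathcal G$, so take $\alpha=1/2$. Consider consecutive steps with rates $(m,a)$ and $(m',a')$ and intermediate state $r'$. Put $x=m+a$ and $x'=m'+a'$. Then $\lambda=\alpha/Z=1/(2-x)$. Applying (4) to $f=\min\{\cdot,\lambda\}$ gives
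$$1-a'=\langle\phi'r'\rangle\ge\langle f(r')\rangle-\lambda m'\ge\frac{1-m-m'}{2-x}.$$

Let $\kappa=1/(c+1)<1/3$. Selectivity gives $m\le\kappa x$ and $a\ge(1-\kappa)x$, and likewise for the second step. Hence
$$(1-(1-\kappa)x')(2-x)\ge1-\kappa x-\kappa x'.$$
With $y=1-(1-\kappa)x\in[0,1]$, this rearranges to
$$x'\le\frac y{y+1-3\kappa}\le\frac1{2-3\kappa}<1.$$
Every step has a predecessor, so $\sup_t\lambda_t<1$. Now (5) gives $\chi(r_0)=0$. ∎

### A.3 Proofs of the main statements

*Proof of Proposition 3.3.* Choose a multiple $K$ of $N$ so large that $\sigma=n_0/K$ satisfies $\sigma<1/N$ and $C(1+N\sigma)<W_N$. Let $\theta^*$ be uniform. Choose a set $S$ of $n_0$ tokens containing the support of $\hat\theta_0$. Split the vocabulary into equal blocks $A_0,\dots,A_{N-1}$ with $S\subset A_{N-1}$.

Our classifiers are constant on the cells $A_0,\dots,A_{N-2},A_{N-1}\setminus S,S$, so we may treat each cell as one token. Write $w=w_N$ and $[j]=[j]_w$. For $0\le t\le N-1$, put
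$$\Sigma_t=\frac1N\sum_{j=t+2}^N([j]-[t+1]).$$
Define $u_t$ to be $[t-j]$ on $A_j$ for $j<t$, to be $[t+1]+\Sigma_t/\sigma$ on $S$, and to be $[t+1]$ elsewhere. Each $u_t$ has mean $M$. The state $u_0$ is the actual initial state on cells, and $u_{N-1}$ lies on the balanced cycle.

At stage $t\le N-2$, delete $A_t$, retain $S$ with probability
$$\frac{\Sigma_{t+1}+w\sigma[t+1]}{w\Sigma_t+w\sigma[t+1]},$$
and retain everything else. This probability is at most one, because $w\Sigma_t=\frac1N\sum_{j=t+3}^{N+1}([j]-[t+2])\ge\Sigma_{t+1}$. By construction, $u_{t+1}=1+w\phi_tu_t$, so these are population steps. From stage $N-1$ onward, delete $A_{t\bmod N}$ and nothing else.

Along this population trajectory, $J=g(w)=W_N/N$ and $m_t\le1/N+\sigma$. Selectivity therefore holds with a uniform margin. In the sampled process, use the scheduled classifier when it is $c$-selective, and $\phi_t\equiv1$ otherwise.

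By continuity and Lemma A.3, there is $\delta>0$ such that the schedule is followed forever if $\xi_t\le\delta$ for all $t\ge1$. By Lemma A.1, this has probability at least $1-\epsilon$ for large $B$. On this event, every $\hat P_t$ vanishes on a block of $P^*$-mass $1/N$. ∎

*Proof of Theorem 3.1.* *Part 3.* By Proposition A.6 and a diagonal argument, the endpoints of paths with $L$ steps converge uniformly to $1$ as $L\to\infty$.

We also have contraction near $1$. Since $(1-1/c)a\le a-m\le\chi$ and $1-Z\le a$, we have $\lambda\to\beta$ uniformly as $\chi\to0$. By (5), there are $\epsilon_0>0$ and $\gamma\in(0,1)$ such that $\chi'\le\gamma\chi$ whenever $\chi\le\epsilon_0$. By Lemma A.2, choose $L$ and $\delta$ so that every $\delta$-path with $L$ steps ends in $\{\chi\le\epsilon_0\}$.

Extend the sampled process by $r_t\equiv1$ and $\xi_t=0$ for $t<0$. If $\xi_{t-L},\dots,\xi_{t-1}\le\delta$, then $\chi(r_t)\le\gamma\chi(r_{t-1})+\xi_t$. Otherwise $\chi(r_t)\le\delta^{-1}(\max_{\mathcal S}\chi)\sum_{s=t-L}^{t-1}\xi_s$. In both cases,
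$$\chi(r_t)\le\gamma\chi(r_{t-1})+B_1\sum_{s=t-L}^t\xi_s .$$
Iterating gives $\chi(r_t)\le B_2\sum_{s=0}^t\gamma^{t-s}\xi_s$. The Cauchy–Schwarz inequality and Lemma A.1 prove Part 3. In particular $c_{\rm crit}\le\bar c$, while Proposition 3.3 gives $c_{\rm crit}\ge c_*$.

*Part 1.* If $N\ge2M-1$, then $\mu_N(1)\ge M$, so $w_N\le1$. The sequence $j\mapsto[j]_{w_N}$ is then concave. Hence $M\ge(1+W_N)/2$, which means $\rho_N\le2=\rho_2$. The maximum defining $c_*$ therefore exists, and it equals $2$ when $M\le2$. Part 3 supplies the matching upper bound on $c_{\rm crit}$. When $M>2$, we have $\rho_3>2$.

*Part 2, upper bound.* Put $s=C/M$ and $x=Md$. Condition (3) reads
$$s\,\frac{(1+d)\log(1+d)}d>\Big(1+\frac1x\Big)\log(1+sx). \tag{7}$$
Fix $\epsilon>0$. We show that (7) holds for all $d>0$ whenever $s\ge\log(2M)-1+\epsilon$ and $s$ exceeds a constant depending only on $\epsilon$. Since $(1+d/2)\log(1+d)\ge d$, the left side is at least $s+\frac s2\log(1+d)$.

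Suppose first that $x\le s^2$. The function $sx/(1+x)-\log(1+sx)$ vanishes at zero, and its derivative has the sign of $s-2-x$. It is positive at $x=s^2$ for large $s$, so it is nonnegative on $[0,s^2]$. The right side of (7) is thus at most $s$.

For $x>s^2$, the right side is $\log(2M)+\log(sd/2)+o(1)$, uniformly as $s\to\infty$. Moreover,
$$\min_{d>0}\Big\{\frac s2\log(1+d)-\log\frac{sd}2\Big\}=\Big(\frac s2-1\Big)\log\frac s{s-2}\longrightarrow1 .$$
The left side of (7) therefore exceeds the right side by at least $\epsilon-o(1)$. Since $s=\alpha+\beta c$, this shows that $\bar c$ is always finite and that $\bar c\le\log(2M)-1+o(1)$.

*Part 2, lower bound.* Now put $s=\log(2M)-1-\epsilon$, $N=\lceil s^2/2\rceil$ and $w=(1-s/N)^{-1}$. As $M\to\infty$, we have $N\log w=s+1+o(1)$, so
$$\mu_N(w)\le\frac{w^{N+1}}{N(w-1)^2}=\frac{Nw^{N-1}}{s^2}=(e^{-\epsilon}+o(1))M<M .$$
Thus $w_N>w$, and
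$$\rho_N\ge\frac{W_N}M=\frac{Ng(w_N)}M\ge N\Big(1-\frac1{w_N}\Big)>s.\qquad∎$$

## B Proofs & Results in Section 4

### B.1 Balanced cycles are extremal

Consider the periodic orbit of Lemma A.3, with arbitrary block masses $m_t$ and indices modulo $N$. By (2), the block deleted at stage $t$ has the largest $u$-value, namely
$$U_t=1+\lambda_{t-1}+\lambda_{t-1}\lambda_{t-2}+\dots+\lambda_{t-1}\cdots\lambda_{t-N+1}>M .$$
The second largest value $V_t$ is the same sum without its last term.

Put $v_t=1+(\Lambda-1)/U_t$. Then $\lambda_tU_t=U_{t+1}+\Lambda-1=v_{t+1}U_{t+1}$. Multiplying over a period gives the first identity below. The second follows by summing $m_t=g(\lambda_t)/U_t=M/U_t-(M-1)/(v_{t+1}U_{t+1})$:
$$\prod_tv_t=\Lambda,\qquad\sum_t\frac{g(v_t)}{U_t}=1. \tag{8}$$

**Lemma B.1.** *We have (i) $\min_tU_t\le\max_{2\le j\le N}W_j$, and (ii) $\max_tV_t\ge[N-1]_{w_N}$.*

*Proof.* By Lemma A.3, $\Lambda=1$ for at most one value of $M$, and all quantities are continuous in $M$. We may therefore assume $\Lambda\ne1$.

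*(i) Reduction to one parameter.* Put $U=\min_tU_t$, $x_t=U/U_t\in(0,1]$ and $y=1+(\Lambda-1)/U>0$, so that $v_t=1+x_t(y-1)$. Write $\nu=\sum_tx_t=k+\tau$, where $k$ is an integer with $1\le k<N$ and $0<\tau\le1$. By (8),
$$U-\nu=(M-1)(y-1)\sum_t x_t^2/v_t .$$
Thus $U-\nu$ has the sign of $y-1$. Since $v_t\ge x_ty$, we also obtain
$$(M-1)\nu\ge\frac{U-\nu}{1-1/y}. \tag{9}$$

The concave function $\sum_t\log(1+x_t(y-1))$ attains its minimum over $\{x\in[0,1]^N:\sum_tx_t=\nu\}$ at a vertex. Hence
$$1+U(y-1)=\prod_tv_t\ge y^k(1+\tau(y-1))=1+(y-1)([k]_y+\tau y^k).$$
Let $\tilde y>0$ solve
$$[k]_{\tilde y}+\tau\tilde y^k=U. \tag{10}$$
The preceding inequality shows that either $\tilde y\ge y>1$ or $\tilde y\le y<1$. In both cases, (9) remains true with $\tilde y$ in place of $y$.

Put $z=1/\tilde y$, and define polynomials in $z$ by $q_0=U$ and $q_{i+1}=z(q_i-1)$. By (10), $q_i=[k-i]_{\tilde y}+\tau\tilde y^{k-i}$, with $[0]_{\tilde y}=0$. In particular, $q_k=\tau$ and $q_i>1$ for $i<k$. The sum $F=\sum_{i=0}^kq_i$ satisfies $F-U=z(F-\nu)$. So (9) becomes
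$$F\le M(k+\tau). \tag{11}$$

*Concavity.* Keep $U$ and $k$ fixed and vary $\tau\in(0,1]$, with $z$ determined by (10). We claim that $F$ is concave in $\tau$. Primes now denote derivatives in $z$.

The recursion gives $q_i'>0$ for $1\le i\le k$. It also shows inductively that $q_i-1$ is log-concave in $z$ for $i<k$. Indeed, multiplication by $z$ preserves log-concavity, and a log-concave $q>1$ satisfies $(q-1)q''\le q'^2$. For $1\le i<k$, it follows that
$$\Big(\frac{q_{i+1}'}{q_i'}\Big)'=2-\frac{(q_i-1)q_i''}{q_i'^2}>0 .$$
Hence $dF/d\tau=\sum_{i=1}^kq_i'/q_k'$ is nonincreasing, which proves the claim.

By concavity, (11) must hold at $\tau=1$ or in the limit $\tau\to0$.

- At $\tau=1$, it says $\mu_{k+1}(\tilde y)\le M$, so $U=[k+1]_{\tilde y}\le W_{k+1}$.
- At $\tau=0$ with $k\ge2$, it says $\mu_k(\tilde y)\le M$, so $U=[k]_{\tilde y}\le W_k$.
- At $\tau=0$ with $k=1$, it says $U\le M$, which is impossible.

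*(ii)* Let $x=\Lambda^{1/N}$. By (8), $\sum_t(v_t-1)g(v_t)=\Lambda-1$. Since $(v-1)g(v)=Mv+(M-1)/v-(2M-1)$, the AM–GM inequality gives
$$0\le x^N-1-N(x-1)g(x)=\frac{N(x-1)^2}{x}\,(\mu_N(x)-M).$$
Thus $x\ge w_N$. Applying AM–GM over $t$ to each term of $V_t$ gives $\frac1N\sum_tV_t\ge[N-1]_x\ge[N-1]_{w_N}$. ∎

*Proof of Theorem 4.1.* If nothing is deleted at some stage, then $r_{t+1}=\alpha+\beta r_t\le c$. Nothing is ever deleted again, and $r_t\to1$.

Otherwise every stage deletes some tokens and retains others. Deleted level sets of $r_t$ merge at zero, while retained level sets take positive values in the same strict order. The number of level sets is therefore nonincreasing, and eventually equals some $N\ge2$. From then on, exactly the top level set is deleted at each stage, and it moves to the bottom. Lemma A.3 gives convergence to a periodic orbit, which must satisfy
$$V_t\le C\le U_t\quad\text{for all }t. \tag{12}$$
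By Lemma B.1(i), this forces $c\le c_*$, proving Part 1.

For Part 2, take the least $N$ with $W_N>C$. If $N=2$, the lower value of the balanced cycle is $1<C$. If $N\ge3$, then $\mu_N>\mu_{N-1}$ on $(0,\infty)$, so $w_N<w_{N-1}$ and $[N-1]_{w_N}<W_{N-1}\le C$. In both cases, the test deletes exactly the top token of the balanced cycle. ∎

*Proof of Proposition 4.4.* If $r_t\not\equiv1$, some token is deleted and $r_{t+1}\not\equiv1$. The trajectory therefore converges to a cycle.

Here $C=M$. By (12) and Lemma B.1(ii), period $N$ requires $[N-1]_{w_N}\le M$. Conversely, this condition makes the balanced cycle a trajectory, because $W_N>M$. It always holds for $N=2$. For $N\ge3$, the polynomial
$$N\big(\mu_N(x)-[N-1]_x\big)=x^{N-1}-\sum_{j=1}^{N-2}jx^j$$
changes sign exactly once on $(0,\infty)$, at $\zeta_N$. The condition is thus equivalent to $w_N\ge\zeta_N$, and hence to $M\ge\mu_N(\zeta_N)=[N-1]_{\zeta_N}$. ∎

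### B.2 The one-third bound

Sampling noise can break ties either way, so we allow all tie-breaking rules. Let $\mathcal G$ now consist of the pairs $(r,T_{\alpha,\mathbf 1_{A^c}}(r))$ with $\min r=0$ and $\{r>1\}\subset A\subset\{r\ge1\}$. This set is closed, and $A$ is always nonempty. Every path can be extended forward indefinitely.

**Lemma B.2.** *Every path $(r_t)_{t\ge0}$ satisfies $\sum_{t=1}^L\langle(1-r_t)_+\rangle\ge L/3-4$.*

*Proof.* *Step 1: Deletions cannot stay small.* We have $\langle(1-r_t)_+\rangle=a_t-m_t$. Since $r_{t+1}$ vanishes on the deleted set, $m_t\le a_{t+1}-m_{t+1}$. Since $r_{t+1}\le1/Z_t$, we also have $m_{t+1}\ge Z_ta_{t+1}$. Using $1-Z_t\le a_t$, we find for $t\ge1$ that
$$Z_{t-1}a_t\le m_t\le(1-Z_t)a_{t+1}\le a_ta_{t+1}.$$
Thus $a_{t+1}\ge Z_{t-1}$. For all $t\ge0$, it follows that
$$a_t+a_{t+2}\ge1,\qquad m_{t+2}\ge Z_{t+1}Z_t. \tag{13}$$

Fix a token $k$ and put $D_t=(1-r_t(k))_+$. If $k$ is retained at stages $t$ and $t+1$, then $\alpha+\beta r_t(k)\le Z_t$. Hence $\beta D_t\ge\alpha m_t+\beta a_t$, and so
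$$D_t\ge\max\{a_t,\ m_t/\beta\}. \tag{14}$$

*Step 2: Between consecutive deletions of $k$, the average of $D_t$ is at least $1/3$.* Suppose $k$ is deleted at stage $s-1\ge1$, and next at stage $s+h+2$. The interval $s,\dots,s+h+2$ has $h+3$ stages, and $D_s=1$. This settles $h\le0$. For $h\ge1$, it suffices to prove
$$D_{s+1}+\dots+D_{s+h}\ge h/3. \tag{15}$$
Inequality (14) applies to each of these terms.

Any $h$ consecutive integers contain at least $h/2-1$ disjoint pairs $\{t,t+2\}$, and at least $h/3$ such pairs when $h\ge3$. By (13) and (14), each pair contributes at least one. This proves (15) for $h\ge3$.

For $h\in\{1,2\}$, we use the following observation. If some token is retained at stages $i,\dots,j$, with $i\ge1$, then any token with $r_j>1$ was retained at stages $i-1,\dots,j-1$. Otherwise its ratio would have been reset to zero, and would have stayed at most that of the first token through stage $j$.

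Our token is retained at stages $s,\dots,s+h+1$. Applying the observation repeatedly, for each $t\in\{s+1,s+h\}$ some token is retained at stages $t-h-1,\dots,t$. Unrolling (1) for that token gives
$$1\ge\frac\alpha{Z_{t-1}}\sum_{j=0}^h\ \prod_{i=1}^j\lambda_{t-1-i}.$$

Take $t=s+1$. Since $r_{s+1}(k)=\alpha/Z_s$ and every $\lambda_i\ge\beta$, we obtain $D_{s+1}\ge1-1/[h+1]_\beta$.

Take $t=s+h$. The term $j=1$ gives $Z_{t-1}Z_{t-2}\ge\alpha\beta$, so $D_{s+h}\ge\alpha$ by (13) and (14).

For $h=1$, these bounds give $D_{s+1}\ge\max\{\alpha,\beta/(1+\beta)\}\ge1/3$. For $h=2$, they give $D_{s+1}+D_{s+2}\ge1-1/[3]_\beta+\alpha\ge2/3$, because
$$[3]_\beta\,\big(\tfrac13+\alpha\big)=1+\alpha\big(2-\tfrac83\alpha+\alpha^2\big)\ge1 .$$

*Step 3: Summation.* Cut the stages $1,\dots,L$ after each deletion of $k$. Step 2 covers every piece except the first and the last. If one of these has length $n$, then (14) holds at its first $n-2$ stages, and pairing gives a contribution of at least $n/2-2\ge n/3-2$. Hence $\sum_{t=1}^LD_t\ge L/3-4$. Averaging over $k$ with weights $\theta^*(k)$ completes the proof. ∎

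*Proof of Theorem 4.3.* Given $r_t\equiv1$, the probability that $r_{t+1}\equiv1$ is at most the largest atom of $\mathrm{Bin}(n_{t+1},\theta^*(1))$, which tends to zero. So almost surely some $r_t\not\equiv1$. Every later stage then deletes a token and has $\min r_t=0$.

Fix $L$ and $\epsilon>0$. Recall that $\mathsf{TV}(\hat P_t,P^*)=\langle(1-r_t)_+\rangle$. By Lemmas A.2 and B.2, there is $\delta>0$ such that every $\delta$-path with $L$ steps has average total variation error at least $1/3-4/L-\epsilon$.

By Lemma A.1 and the strong law for bounded martingale differences, the stages with $\xi_t>\delta$ almost surely have density zero. Splitting time into intervals of length $L$ shows that the lower limit of the average error is at least $1/3-4/L-\epsilon$. Let $L\to\infty$ and $\epsilon\to0$.

For sharpness, take three equally likely tokens and $\alpha<1/2$. The balanced cycle has ratios $0$, $3-\rho_3$ and $\rho_3$, with $3-\rho_3<1<\rho_3$. Its total variation error is $(\rho_3-1)/3$, which tends to $1/3$ as $\alpha\uparrow1/2$.

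Take $n_t\ge B\log(t+2)$ with $B$ large. With positive probability, $r_0$ lies in any prescribed neighborhood of a point of this cycle. By Lemmas A.1 and A.3, the process then stays as close to the cycle as we wish, forever, with positive probability. No constant larger than $1/3$ can therefore hold almost surely in all cases. ∎
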